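\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand\PHI{\boldsymbol\Phi}
\newcommand\PSI{\boldsymbol\Psi}
\newcommand\va{\boldsymbol a}
\newcommand\TT{\mathbb T}
\newcommand\ex{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\one{\mathbf 1}
\newcommand\Var{\mathrm{Var}}
\newcommand\Po{\mathrm{Po}}
\newcommand\cl{\mathrm{cl}}
\newcommand\var{\mathrm{var}}
\newcommand\eul{\mathrm e}
\newcommand\dd{\mathrm d}
\newcommand\eps{\varepsilon}
\newcommand\cA{\mathcal A}
\newcommand\cK{\mathcal K}
\newcommand\cN{\mathcal N}
\newcommand\cP{\mathcal P}
\newcommand\fF{\mathfrak F}
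\newcommand\fG{\mathfrak G}
\newcommand\gib[1]{\langle #1\rangle}

\begin{document}

\title{The running time of DPLL with random branching on dense random $k$-SAT is asymptotically log-normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for every $k\geq3$ and every sufficiently large fixed clause density, the logarithm of the running time of DPLL on a random $k$-SAT formula obeys a central limit theorem.
Here DPLL is backtracking with unit propagation and uniformly random branching variables.
On $n$ variables the fluctuations are of order $\sqrt n$, and a stochastic fixed point equation determines the limiting variance.
In the same regime the fluctuations stem from the formula rather than from the coin flips of the algorithm, and they can be predicted in polynomial time.
Thus we obtain a rigorous instance of the log-normal law that Frost, Rish and Vila observed in 1997 in experiments with backtracking algorithms.
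\hfill{\em MSC:~60C05, 60F05, 68Q87}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Random constraint satisfaction problems owe much of their prominence to experiments on the running time of backtracking algorithms~\cite{Cheeseman,MSL}.
In such experiments the running time varies enormously between instances with identical parameters.
Frost, Rish and Vila~\cite{FRV,RF} discovered a law behind this variation: on unsatisfiable random instances, the running time is well described by a log-normal distribution.

Rigorous results on the classical algorithm of this kind, the Davis--Putnam--Logemann--Loveland procedure DPLL~\cite{DLL}, are much coarser.
Refuting a random $k$-CNF of fixed density takes exponential time with high probability (`w.h.p.')~\cite{CS}, and there are bounds on the exponent in terms of the density~\cite{BKPS}.
The exponential order of the {\em expected} running time is known at large densities~\cite{MMR,Monasson}.
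But the expectation of an exponentially large quantity says little about its distribution.
Indeed, Monasson~\cite{Monasson} described even the expected logarithm of the running time as a `distant goal'.

A log-normal law has recently been established for a different quantity.
Chatterjee, Coja-Oghlan, M\"uller, Riddlesden, Rolvien, Zakharov and Zhu~\cite{source} proved that the logarithm of the number of solutions of a random 2-CNF below the satisfiability threshold is asymptotically Gaussian.
The point of departure of the present paper is that a running time can be treated as a number of solutions.
An unsatisfiable formula has no satisfying assignments, but it does have partial assignments that unit propagation fails to refute, and a weighted count of these governs the running time.
We prove a central limit theorem for the logarithm of this count, and hence of the running time, for all $k\geq3$ and all sufficiently large densities.

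Let $\PHI$ be a $k$-CNF on $n$ variables with $m=\lfloor\alpha n\rfloor$ clauses, chosen independently and uniformly among the $2^k\binom nk$ possible ones.
A set of literals is {\em closed} if, whenever it contains the negations of all but one of the literals of a clause, it contains the remaining literal.
Unit propagation computes the smallest closed superset $\cl(A)$ of a set $A$.
A set of literals is {\em consistent}, or a {\em partial assignment}, if it contains no complementary pair.
On input $A$ the procedure DPLL does the following.
\begin{enumerate}
\item Replace $A$ by $\cl(A)$. If $A$ is inconsistent, or if it assigns all variables, return.
\item Choose an unassigned variable $x$ uniformly at random, using fresh randomness.
\item Call DPLL on $A\cup\{x\}$ and on $A\cup\{\neg x\}$.
\end{enumerate}
This is the algorithm studied in~\cite{Monasson}.
Let $T$ be the total number of calls when we start from $A=\emptyset$.
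Up to a polynomial factor, $T$ is the running time.
At the densities considered here $\PHI$ is satisfiable with exponentially small probability only, so it is immaterial whether the algorithm halts upon finding a solution.

\subsection{The main result}\label{sec_result}
The variance of the limit comes from a recursion on random trees.
Throughout we write
\begin{align}\label{eq_delta}
K=k-1,\qquad L=\log2,\qquad\lambda=k\alpha/2,\qquad\text{and we define $\delta>0$ by}\quad K\lambda\delta^{K-1}=2L.
\end{align}
Thus $\delta\to0$ as $\alpha\to\infty$.
A {\em message} is a pair $\mu=(f,e)$ with $f,e\geq0$ and $f+e\leq1$.
Think of $f$ as the probability that a literal is false, and of $e$ as the probability that it is unassigned but that setting it to true would lead unit propagation into a conflict.
For a finite list of messages $(f_i,e_i)$ let
\begin{align*}
I=\prod_if_i,\qquad J=\prod_if_i+\sum_ie_i\prod_{j\neq i}f_j.
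\end{align*}

Let $t\in(0,1)$ and let $\pi$ be a distribution on messages.
For each {\em side} $\pm$ take an independent $\Po(\lambda)$ number of clauses $a$.
Supply every clause with $K$ independent messages drawn from $\pi$, which yield values $I_a,J_a$.
Let $V_\pm=\prod_a(1-I_a)$ and $W_\pm=\prod_a(1-J_a)$, with the products taken over side $\pm$, and set
\begin{equation}\label{eq_rec}
\begin{aligned}
N_d&=t(W_++W_-),\qquad N_f=(1-(1-t)V_+)W_-,\qquad N_e=(1-t)V_-(V_+-W_+),\\
z&=(1-t)V_+V_-+(1-(1-t)V_-)W_++(1-(1-t)V_+)W_-.
\end{aligned}
\end{equation}
We call $(t,\pi)$ a {\em fixed point} if $(N_f/z,N_e/z)$ has distribution $\pi$ and $\ex[N_d/z]=t$.
The {\em profile} of a pair $(t,\pi)$ is the vector $v=(t/\delta,\ex_\pi[f]/\delta,\ex_\pi[e])$.
The pair is {\em $\kappa$-regular} if
\begin{align}\label{eq_regular}
|v-v^\circ|\leq\kappa\quad\text{and}\quad\ex_\pi\big[(f/(1-f))^6\big]^{1/6}\leq\delta^{0.9},\qquad\text{where }v^\circ=(2-2L/K,\,1,\,1/2).
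\end{align}

Let $\TT$ be the Galton--Watson tree in which a literal $l$ begets $\Po(\lambda)$ clauses on side $+$ (those that contain $\neg l$) and $\Po(\lambda)$ clauses on side $-$ (those that contain $l$), while each clause begets $K$ literals.
We will see that a regular fixed point determines a message $\mu(\TT)$ that is a function of the tree, has distribution $\pi$ and obeys~\eqref{eq_rec}.
For independent copies $\TT_1,\ldots,\TT_k$ let
\begin{align*}
\Lambda=\log\big(1-J(\mu(\TT_1),\ldots,\mu(\TT_k))\big).
\end{align*}
Finally, obtain the forest $\TT[s]$ from $(\TT_1,\ldots,\TT_k)$ by deleting each clause, along with its descendants, with probability $1-s$ independently.

\begin{theorem}\label{thm_clt}
For every $k\geq3$ there exist $\kappa>0$ and $\alpha_0$ such that for every fixed $\alpha\geq\alpha_0$ there is exactly one $\kappa$-regular fixed point, and as $n\to\infty$,
\begin{align*}
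\frac{\log T-\ex[\log T]}{\sqrt m}
\end{align*}
converges in distribution to a centred Gaussian with variance
\begin{align}\label{eq_eta}
\eta^2=\int_0^1\Var\big(\ex[\Lambda\mid\TT[s]]\big)\,\dd s\in(0,\infty).
\end{align}
\end{theorem}

Hence the running times on two independent formulas typically differ by a factor of $\exp(\Theta(\sqrt n))$.
The proof also reveals where these fluctuations come from.

\begin{theorem}\label{thm_more}
Let $k\geq3$ and $\alpha\geq\alpha_0$ be as in Theorem~\ref{thm_clt}.
\begin{enumerate}
\item[(i)] W.h.p.\ we have $|\log T-\log\ex[T\mid\PHI]|\leq\log^2n$.
\item[(ii)] For every $\zeta>0$ there is a function $P=P_{k,\alpha,\zeta}$, computable in polynomial time, such that for large $n$,
$$\pr\big[|\log T-\ex[\log T]-P(\PHI)|>\zeta\sqrt n\big]\leq\zeta.$$
\item[(iii)] The centring satisfies $n^{-1}\ex[\log T]\to\ex[\log z]-K\alpha\,\ex[\Lambda]$, evaluated at the regular fixed point.
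\end{enumerate}
\end{theorem}

\section{Proof strategy}\label{sec_strategy}

We turn $T$ into a partition function and show that the effect of one extra clause on this partition function is determined by the neighbourhood of the clause.
A martingale argument in the spirit of~\cite{source} then yields the theorems.
The main obstacle is that at a typical node of the search tree the residual 2-clauses are {\em supercritical}.
In effect, a single extra literal often sets off a cascade that sweeps through the formula, and we cannot hope for spatial mixing under worst-case boundary conditions.

We fix $k\geq3$, then choose $\kappa$ sufficiently small, and then $\alpha$ sufficiently large.
The letter $C$ denotes constants that depend on $k$ only.
The letter $\eps$ denotes quantities that can be made arbitrarily small by the choice of $\kappa$ and $\alpha$.
Both may change from line to line.
The symbols $o,O,\Omega$ refer to the limit $n\to\infty$ and may hide a dependence on $\alpha$.
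`Regular' means $\kappa$-regular.

\subsection{The search tree as a partition function}
For a CNF $\Phi$, possibly with unit clauses, and a family $\cA$ of partial assignments let $\cN(\Phi,\cA)$ be the expected number of calls of DPLL on $\Phi$ whose closure lies in $\cA$.
Moreover, let
\begin{align*}
\tilde Z(\Phi,\cA)=\sum_{\tau:\,\cl(\tau)\in\cA}\binom n{|\tau|}^{-1}.
\end{align*}
We omit $\cA$ if it comprises all partial assignments.

\begin{lemma}\label{lem_tree}
We have $\cN(\Phi,\cA)\leq\tilde Z(\Phi,\cA)\leq(n+1)\cN(\Phi,\cA)$.
In particular, the expected number of all calls on $\Phi$ lies between $\tilde Z(\Phi)/(n+1)$ and $1+2\tilde Z(\Phi)$.
\end{lemma}

Since $\int_0^1t^j(1-t)^{n-j}\dd t=((n+1)\binom nj)^{-1}$, we are led to the following definition.
A {\em configuration} is a pair $(t,\tau)$ such that $t\in[0,4\delta]$ and $\cl(\tau)$ is consistent.
Its {\em weight} is $t^{|\tau|}(1-t)^{n-|\tau|}$, and
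\begin{align*}
Z(\Phi)=\int_0^{4\delta}\sum_{\tau:\,\cl(\tau)\text{ consistent}}t^{|\tau|}(1-t)^{n-|\tau|}\,\dd t.
\end{align*}
The normalised weights form the {\em Gibbs measure}.
Like a number of solutions, $Z$ and $\tilde Z$ can only decrease when clauses are added.

\subsection{A rough picture}
Let $A$ be a closed partial assignment and let $\var(A)$ be the set of its variables.
A literal $l$ is {\em true} if $l\in A$, {\em false} if $\neg l\in A$ and {\em unassigned} otherwise.
An unassigned literal is {\em failed} if $\cl(A\cup\{l\})$ is inconsistent.
If it is not failed, its {\em yield} is $\cl(A\cup\{l\})\setminus A$.
Given an integer $R_0$, call a configuration with closure $A$ {\em typical} if
\begin{itemize}
\item $|t/\delta-v_1^\circ|\leq\kappa$ and $||A|/(2\delta n)-1|\leq\kappa$,
\item at least a $1/2-\kappa$ fraction of all literals are failed, and
\item at least a $1/2-\kappa$ fraction of all literals have a yield of size at most $R_0$.
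\end{itemize}
Let $\phi=2L\delta(1-1/K)$.

\begin{proposition}\label{prop_rough}
There exist $R_0$ and $0<\beta\leq\kappa^2$, depending only on $k$ and $\kappa$, such that a random formula with $\alpha n+o(n)$ clauses has the following properties with probability $1-\eul^{-\Omega(n)}$.
\begin{enumerate}
\item[(i)] $\log Z\geq(\phi-\beta\delta)n$ and $\tilde Z\leq2(n+1)Z$.
\item[(ii)] The atypical configurations have total weight at most $\exp((\phi-3\beta\delta)n)$.
\item[(iii)] For every set $B$ of at most $3\delta n$ variables, the configurations with $|\var(\cl(\tau))\cap B|\geq\kappa\delta n$ have total weight at most $\exp((\phi-3\beta\delta)n)$.
\end{enumerate}
\end{proposition}

Suppose that (ii) and (iii) hold, and condition the Gibbs measure on any event of weight at least $\exp((\phi-2\beta\delta)n)$.
Draw two independent configurations and let $B$ be the set of variables that the closure of the first one assigns.
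Then (iii) shows that under the conditional measure,
\begin{align}\label{eq_overlap}
\frac1n\sum_x\pr[x\in\var(\cl(\tau))]^2\leq\kappa\delta+o(1).
\end{align}

\subsection{The cost of keeping a variable unassigned}
A priori a single clause might reduce $Z$ by an exponential factor.
To rule this out we observe that a clause is harmless so long as its variables stay unassigned.
Call a family $\cK$ of partial assignments {\em hereditary} if it is closed under taking subsets.
Let $Z^\cK(\Phi)$ be the weight of the configurations with $\cl(\tau)\in\cK$, and let
\begin{align*}
F^\cK(\Phi)=\max\{\log Z^\cK(\Phi),(\phi-2\beta\delta)n\}\in[0,n].
\end{align*}
We write $F$ if $\cK$ imposes no restriction.
Further, let $\cK-x=\{A\in\cK:x\notin\var(A)\}$.
Obtain $\Phi-\partial x$ by deleting the clauses that contain $x$, while retaining $x$ as an isolated variable.

\begin{proposition}\label{prop_moment}
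Let $\PSI$ consist of $m'$ random clauses that avoid a fixed set of at most $\log^2n$ of the $n$ variables, where $|m'-\alpha n|\leq n^{3/4}$.
Uniformly for all variables $x$ and all deterministic hereditary $\cK$ we have
$$\ex\big[(F^\cK(\PSI-\partial x)-F^{\cK-x}(\PSI))^4\big]=O(1).$$
\end{proposition}

By monotonicity, the difference in the proposition dominates both $F^\cK(\PSI)-F^{\cK-x}(\PSI)$ and $F^\cK(\PSI-\partial x)-F^\cK(\PSI)$.
Hence, by telescoping, requiring $j$ given variables to stay unassigned changes $F(\PSI)$ by $O(j)$ in $L^4$.
In particular, for any clause $a$,
\begin{align}\label{eq_clause}
\ex\big[(F(\PSI)-F(\PSI\wedge a))^4\big]=O(1).
\end{align}
Proposition~\ref{prop_moment} also enables us to dispose of the coin flips of the algorithm.

\begin{proposition}\label{prop_coins}
If $1\leq y\leq\sqrt n$, then $|\log T-F(\PHI)|\leq y+O(\log n)$ with probability $1-O(y^{-4}\log^4n+n^{-1}\log^2n)$.
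\end{proposition}

\subsection{The cavity recursion}
Next we solve the recursion~\eqref{eq_rec}.

\begin{proposition}\label{prop_fix}
A regular fixed point exists.
For every regular fixed point $(t^*,\pi^*)$ there is a measurable function $\mu(\TT)$ with distribution $\pi^*$ such that, almost surely, \eqref{eq_rec} maps the messages of the subtrees below the root to $\mu(\TT)$.
\end{proposition}

Let $\mu^{(p)}$ be the conditional expectation of $\mu(\TT)$ given the first $p$ generations of literals.
For a literal $l$ of a formula, $\mu^{(p)}(l)$ signifies this function evaluated on the depth-$p$ neighbourhood of $l$, or $(0,0)$ if that neighbourhood is not a tree.

Call a sequence $m_n$ of random integers {\em diffuse} if $|m_n-\alpha n|=O(n^{2/3})$ deterministically and if the total variation distance of $m_n$ and $m_n+1$ tends to zero.
Let $\PHI'$ be a random formula with $n$ variables and a diffuse number of clauses.
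Obtain $\PHI''$ by adding a new variable that occurs in $\Po(\lambda)$ new random clauses with either sign.
The following proposition is the core of the proof.

\begin{proposition}\label{prop_local}
The regular fixed point is unique, and $Z(\PHI'')/Z(\PHI')$ converges in distribution to the corresponding $z$.
Moreover, for an independent random clause $\va=l_1\vee\cdots\vee l_k$,
\begin{align*}
\lim_{p\to\infty}\limsup_{n\to\infty}\ex\left|\frac{Z(\PHI'\wedge\va)}{Z(\PHI')}-1+J\big(\mu^{(p)}(l_1),\ldots,\mu^{(p)}(l_k)\big)\right|=0.
\end{align*}
\end{proposition}

The proof tracks three errors: the distance of the marginals from the tree messages, the error in the profile, and the fraction of literals whose cascade travels far without causing a conflict.
Comparing $\PHI'$ with $\PHI''$ produces a system of linear inequalities between these errors whose only solution is zero.

\subsection{The central limit theorem}
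Finally, we expose the clauses one by one.

\begin{proposition}\label{prop_mart}
We have $0<\eta<\infty$, and $(F(\PHI)-\ex F(\PHI))/\sqrt m$ converges in distribution to a centred Gaussian with variance $\eta^2$.
For every $\zeta>0$ there is a function $P$, computable in polynomial time, such that $\ex[(F(\PHI)-\ex F(\PHI)-P(\PHI))^2]\leq\zeta n$ for large $n$.
\end{proposition}

\section{Discussion}

Chv\'atal and Szemer\'edi~\cite{CS} proved exponential lower bounds on resolution refutations of random $k$-CNFs.
Achlioptas, Beame and Molloy~\cite{ABM} obtained exponential lower bounds for DPLL even at densities below the conjectured satisfiability threshold.
Beame, Karp, Pitassi and Saks~\cite{BKPS} bounded the running time of DPLL with a fixed variable order by $\exp(O(n\alpha^{-1/(k-2)}))$.
Their argument already exploits that the residual 2-clauses turn supercritical.

Cocco and Monasson~\cite{CM} analysed the growth of the search tree by methods from statistical physics.
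M\'ejean, Morel and Reynaud~\cite{MMR} and Monasson~\cite{Monasson} computed the exponential order of its expected size.
The number $\phi$ in Proposition~\ref{prop_rough} is the large-$\alpha$ asymptotics of their exponent, and Lemma~\ref{lem_first} below is a variant of their calculation.
That the expected size of a search tree depends only on the law of a single branch, the idea behind Lemma~\ref{lem_tree}, goes back to Knuth~\cite{Knuth}.
We are not aware of a previous limit law for the running time of DPLL on random $k$-CNFs in the exponential regime.

On the experimental side, Gomes, Selman, Crato and Kautz~\cite{GSCK} found that repeated runs of a randomised solver on a single satisfiable instance can have heavy-tailed running times.
By contrast, Theorem~\ref{thm_more}(i) shows that on a dense random formula the coin flips hardly matter.
Nudelman et al.~\cite{Nudelman} predicted the logarithm of the running time of solvers on random formulas from efficiently computable features.
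Theorem~\ref{thm_more}(ii) proves that such a prediction is possible in the present setting.

The clause exposure martingale and the shape of the variance formula~\eqref{eq_eta} come from~\cite{source}, which in turn draws on~\cite{CDP}.
That approach has since been applied to the Ising ferromagnet~\cite{Ising}.
While the proof in~\cite{source} relies on Gibbs uniqueness and on pruning conflicts, Propositions~\ref{prop_local} and~\ref{prop_moment} take over these roles here.
Contraction arguments for cavity equations were developed by Talagrand~\cite{Talagrand} and Panchenko~\cite{Panchenko} for random $k$-SAT at positive temperature.
A related recursion underlies the recent work of He, Li and Yang~\cite{HLY} on counting satisfying assignments for large $k$.
We also use the pinning lemma~\cite{CKPZ,Montanari} and, for Theorem~\ref{thm_more}(iii), the Aizenman--Sims--Starr scheme~\cite{ASS}.

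The results have two limitations.
First, $\alpha_0$ is not explicit, and the proof does not reach the vicinity of the satisfiability threshold, where the experiments of~\cite{FRV} were conducted.
Second, Lemma~\ref{lem_tree} uses that the branching variable is uniform.
Branching rules that prefer short clauses remain open, as does clause learning.

\subsection*{Organisation}
Section~\ref{sec_prelim} collects tools and contains the proof of Lemma~\ref{lem_tree}.
Sections~\ref{sec_rough}--\ref{sec_mart} prove the six propositions in the order in which they were stated.
Section~\ref{sec_final} derives the theorems.

\section{Preliminaries and notation}\label{sec_prelim}

\subsection{Search trees}
\begin{proof}[Proof of Lemma~\ref{lem_tree}]
Consider the variant of DPLL that draws one uniformly random order of the variables and always branches on the first unassigned variable.
The event that a given sequence of decisions occurs is invariant under permuting the variables that these decisions leave unassigned.
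Hence, given this event, the next branching variable is uniform.
By induction every sequence of decisions occurs with the same probability in both algorithms, so both have the same $\cN(\Phi,\cA)$.

Now fix the order.
Distinct calls with consistent closures have distinct closures.
If such a call has closure $A$, then the restriction $\tau$ of $A$ to the longest assigned initial segment contains all decisions, and thus $\cl(\tau)=A$.
Conversely, suppose that $\tau$ assigns an initial segment and that $\cl(\tau)$ is consistent.
Following $\tau$ from the root until the entire segment is assigned, we reach a call with closure $\cl(\tau)$.
Thus each call with closure in $\cA$ corresponds to between $1$ and $n+1$ assignments $\tau$ of initial segments.
Since $\var(\tau)$ is an initial segment with probability $\binom n{|\tau|}^{-1}$, the first assertion follows.
The second one holds because every call other than the root has a parent with a consistent closure.
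\end{proof}

\subsection{Random formulas}
Two variables are adjacent if they share a clause.
Distances and neighbourhoods refer to this graph, and neighbourhoods include the signed clauses.
An event has probability at most $O(\sqrt m)$ times as large with $m$ clauses as with $\Po(m)$ clauses.
Hence exponential bounds may be proved in the Poisson model.

\begin{fact}\label{fact_local}
Fix a clause length, a bound on the density, a depth and $\zeta>0$.
There is $\gamma>0$ such that for a random CNF on a large number $N$ of variables, with probability at least $1-\eul^{-\gamma N}$ the empirical distribution of the neighbourhoods is within total variation distance $\zeta$ of that of the corresponding Galton--Watson tree.
\end{fact}
\begin{proof}
Finitely many trees carry all but $\zeta/4$ of the limiting mass.
The frequency of each of them has the correct mean asymptotically, and changing one clause alters its count by a bounded amount.
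Apply Azuma's inequality.
\end{proof}

\subsection{Probabilistic tools}
If $X_1,X_2,\ldots\geq0$ are adapted to a filtration $(\fF_i)$, then the Burkholder--Rosenthal inequality~\cite{Burkholder} states that
\begin{align}\label{eq_rosenthal}
\ex\Big[\Big(\sum_iX_i\Big)^4\Big]\leq C\,\ex\Big[\Big(\sum_i\ex[X_i\mid\fF_{i-1}]\Big)^4\Big]+C\sum_i\ex[X_i^4].
\end{align}

\begin{fact}[Pinning lemma~\cite{CKPZ,Montanari}]\label{fact_pin}
Fix a finite set $\Sigma$ and an integer $j$.
Take a sample from any distribution on $\Sigma^N$ and reveal $q$ uniformly random coordinates, with $q$ uniform on $\{0,\ldots,p\}$.
Consider $j$ further uniformly random coordinates.
The expected total variation distance between their conditional joint law and the product of their conditional marginals tends to zero as $p\to\infty$, uniformly in the distribution and in large $N$.
\end{fact}

For a Poisson process of finite intensity $\nu$ we write $\nu[g]=\int g\,\dd\nu$ and use the identities
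\begin{align}\label{eq_poisson}
\ex\prod_a(1+g_a)=\eul^{\nu[g]},\qquad\ex\sum_ag'_a\prod_{b\neq a}(1+g_b)=\nu[g']\eul^{\nu[g]}.
\end{align}

\begin{lemma}\label{lem_product}
Take a $\Po(\lambda)$ number of independent copies of a triple $(X,X^*,\gamma)\in[0,1]^2\times[0,\infty)$ such that $\lambda\ex[X+X^*+\gamma]\leq C$.
Then
\begin{align*}
\ex\Big[\prod_a(1+\gamma_a)\Big(\prod_a(1-X_a)-\prod_a(1-X_a^*)\Big)^2\Big]\leq C\big(\lambda\ex[X-X^*]\big)^2+C\lambda\ex[(1+\gamma)(X-X^*)^2].
\end{align*}
\end{lemma}
\begin{proof}
Up to the bounded factor $\eul^{\lambda\ex\gamma}$, the weight $\prod_a(1+\gamma_a)$ amounts to multiplying the intensity by $1+\gamma$.
Let $\nu$ be the new intensity and let $w=\nu[(X-X^*)^2]$.
Put $U=\exp(-\nu[X-X^2/2])\leq1$ and define $U^*$ likewise.
By~\eqref{eq_poisson} the mean square difference of the two products under $\nu$ equals
$$(U-U^*)^2+2UU^*(1-\eul^{-w/2})\leq2\nu[X-X^*]^2+\nu[(X+X^*)^2]\,w+w.$$
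Finally, $\nu[(X+X^*)^2]\leq C$, and Cauchy--Schwarz gives $|\nu[X-X^*]-\lambda\ex[X-X^*]|\leq\sqrt{\lambda\ex[\gamma]\,w}$.
\end{proof}

\section{Proof of Proposition~\ref{prop_rough}}\label{sec_rough}

We work in the Poisson model.

\subsection{The first moment}
\begin{lemma}\label{lem_first}
For every $\zeta>0$ there is $\beta_1>0$ such that for large $\alpha$ the following holds with probability $1-\eul^{-\Omega(n)}$.
The pairs $(t,\tau)$ with $t\in[0,1]$ and $\cl(\tau)$ consistent for which $|t/\delta-v_1^\circ|>\zeta$ or $||\cl(\tau)|/(2\delta n)-1|>\zeta$ have total weight at most $\exp((\phi-\beta_1\delta)n)$.
\end{lemma}
\begin{proof}
Fix partial assignments $\tau\subseteq A$ with $|A|=\sigma n$ and $|A\setminus\tau|=i$, and let $a=\lambda(\sigma/2)^K$.
Up to $o(1)$, this is the expected number of clauses that consist of a given literal and $K$ literals that are false under $A$.
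If $\cl(\tau)=A$, then every literal of $A\setminus\tau$ has such a clause, no unassigned literal has one, and no clause is entirely false.
These conditions concern disjoint sets of clauses.
The expected number of false clauses is $a\sigma n/k+o(n)$.
Summing over $\tau$ and $A$, we see that the expected contribution of these sizes to $\tilde Z$ is at most
\begin{align*}
\exp\big(n(\sigma L-a(1-\sigma)-a\sigma/k)+o(n)\big)\cdot\binom{(1-\sigma)n+i}{i}(1-\eul^{-a'})^i\eul^{-a'((1-\sigma)n+1)},
\end{align*}
where $a'=a+o(1)$.
The expression after the dot is the probability that a sum of $(1-\sigma)n+1$ independent geometric variables of mean $\eul^{a'}-1$ equals $i$.

Write $\sigma=2\delta x$, so that $a=2L\delta x^K/K$.
The rate in the first factor is
$$2L\delta\big(x-(1-K\sigma/k)x^K/K\big)\leq2L\delta\big(x-x^K/(kK)\big),$$
which is negative for $x>C$.
For $x\leq C$ the rate divided by $\delta$ converges uniformly to $2L(x-x^K/K)$ as $\alpha\to\infty$.
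This function has its unique maximum $\phi/\delta$ at $x=1$.
Hence any fixed deviation of $x$ from $1$ costs a factor $\exp(-c\delta n)$, with $c>0$ independent of $\alpha$.
For $x$ near $1$, the Chernoff bound shows the same for a fixed deviation of $i/(\delta n)$ from $2L/K$.
Otherwise $|\tau|/(\delta n)$ is close to $v_1^\circ$.
Given $\tau$, the variable $t$ has a beta distribution with mode $|\tau|/n$, so a fixed deviation of $t/\delta$ again costs $\exp(-c\delta n)$.
Markov's inequality completes the proof.
\end{proof}

\subsection{The residual formula}
Let $b_c(i)$ be the probability that a $\Po(c)$ branching process has total progeny $i$, and let $\rho(c)=1-\sum_{i\geq1}b_c(i)$ be its survival probability.
Recall that $b_c(i)\leq Ci^{-3/2}$ uniformly in $c$ and that $\rho$ is continuous.
Moreover, $\rho(2L)=1/2$.

\begin{lemma}\label{lem_2sat}
Let $c>1$ and $\zeta>0$.
With probability $1-\eul^{-\Omega(N)}$, in a random 2-CNF with $N$ variables and $\Po(cN)$ clauses at least a $\rho(c)-\zeta$ fraction of the literals are failed with respect to $A=\emptyset$.
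\end{lemma}
\begin{proof}
Split the formula into independent parts $\PSI_1,\PSI_2$ of densities $c-c'>1$ and $c'>0$, where $\rho(c-c')>\rho(c)-\zeta/4$.
By~\cite{CGHS}, at any density above $1$ the expected minimum number of violated clauses is linear in $N$.
By Azuma's inequality, every assignment therefore violates $\gamma_1N$ clauses of $\PSI_1$, for some $\gamma_1>0$.
By the Chernoff bound and a union bound, there is $\gamma_2>0$ such that any $\gamma_2N$ variables meet fewer than $\gamma_1N$ clauses.
Both statements fail with exponentially small probability.
A 2-CNF is satisfiable unless both literals of some variable are failed~\cite{APT}.
So deleting the clauses at these variables makes $\PSI_1$ satisfiable, and there are at least $\gamma_2N$ such variables.

Choose $R$ with $\exp(-c'\gamma_2R/2)<\zeta/4$.
By Fact~\ref{fact_local}, a $\rho(c)-\zeta/2$ fraction of the literals imply at least $R$ literals within distance $R$ in $\PSI_1$ and see only degrees below a fixed bound within that distance.
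Such a literal becomes failed if $\PSI_2$ contains an implication from one of these $R$ literals to a failed literal of $\PSI_1$.
This happens with probability at least $1-\zeta/4$.
A clause of $\PSI_2$ affects a bounded number of these events, so Azuma's inequality applies once more.
\end{proof}

There are so few small partial assignments that we can control all residual formulas at once.

\begin{lemma}\label{lem_uniform}
For every $\zeta>0$ there is $R$ such that $\sup_c\sum_{i>R}b_c(i)\leq\zeta$ and such that for large $\alpha$ the following holds with probability $1-\eul^{-\Omega(n)}$.
Let $A$ be any closed partial assignment of size $2\delta xn$ with $x\leq3/2$, let $c=2Lx^{K-1}$ and let $B$ be any set of at most $3\delta n$ variables.
Then a uniformly random unassigned literal $l$ satisfies
\begin{align*}
\sum_{i\leq R}\big|\pr[l\text{ has a yield of size }i]-b_c(i)\big|&\leq\zeta,\\
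\pr[l\text{ has a yield that is larger than $R$ or contains a variable of }B]&\leq\zeta.
\end{align*}
\end{lemma}
\begin{proof}
Fix a partial assignment $A$ of this size, closed or not.
Take the clauses with $k-2$ false and two unassigned literals and delete the false literals.
By~\eqref{eq_delta} we obtain a Poisson 2-CNF $\PSI_A$ of density $c(1-2\delta x)+o(1)$.

We first verify the two bounds for $\PSI_A$, with $\zeta/2$ in place of $\zeta$.
The first one follows from Fact~\ref{fact_local}.
So does the bound on small yields that meet $B$, because only a bounded multiple of $|B|$ literals reach $B$ within $R$ steps through variables of bounded degree.
Large yields are rare because of the first bound and Lemma~\ref{lem_2sat}.
By monotonicity the latter is needed for finitely many densities only.
The failure probability is thus at most $\eul^{-\gamma n}$ for some $\gamma>0$ that does not depend on $\alpha$.
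As there are at most $\exp(C\delta\log(1/\delta)n)$ choices of $A$, a union bound applies for large $\alpha$.

Now suppose that $A$ is closed.
A literal that is failed in $\PSI_A$ is failed in the full formula.
If $l$ has a yield of size at most $R$ in $\PSI_A$, and if its depth-$(R+1)$ neighbourhood in the full formula is a tree, then no other clause contains two variables of that yield.
Hence the yield is the same in the full formula.
By Fact~\ref{fact_local}, all but $\zeta n/10$ variables have such a neighbourhood.
\end{proof}

\subsection{The growth of the search tree}
Let $\theta(x)=L\max\{1-x^{K-1},0\}$, so that $2\delta\int_0^\infty\theta(x)\dd x=\phi$.
For $y\leq1$ the number $\sum_ib_c(i)y^i$ is the smallest solution $w$ of $w=y\eul^{-c(1-w)}$.
If $c=2Lx^{K-1}$, $x\leq1$ and $y=\eul^{-\theta(x)}$, then $w=1/2$ is a solution, and it is the smallest one because $cw<1$.
For $x>1$ we have $\rho(c)\geq1/2$.
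Therefore,
\begin{align}\label{eq_malthus}
2\sum_{i\geq1}b_c(i)\eul^{-i\theta(x)}\leq1,\qquad\text{with equality if }x\leq1.
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop_rough}]
Choose $\zeta\leq\kappa/8$ such that $|\rho(2Lx^{K-1})-1/2|\leq\kappa/2$ whenever $|x-1|\leq\zeta$.
Obtain $\beta_1$ from Lemma~\ref{lem_first} and let $\beta=\min\{\beta_1/4,\kappa^2/200\}$.
Apply Lemma~\ref{lem_uniform} with accuracy $\beta/100$ to obtain $R_0$.
Then (ii) is immediate.

Along a branch of the search tree, number the literals in the order in which they are assigned.
We will charge each literal a certain amount, and give a call the value $\exp(-\text{total charge})$.
The expected total value of the two children of a call is twice the average over a uniformly random unassigned literal.

To prove (i), charge the $j$-th literal $\theta(j/(2\delta n))-\beta/3$.
Discard children that are inconsistent or whose yield exceeds $R_0$, and stop at calls whose closure has size at least $2\delta n-R_0$.
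By Lemma~\ref{lem_uniform} and~\eqref{eq_malthus}, the expected value of the children is at least the value of the parent.
Hence the stopped calls have expected total value at least one.
Each of them has total charge $(\phi-2\beta\delta/3)n+O(1)$.
Thus Lemma~\ref{lem_tree} gives $\log\tilde Z\geq(\phi-2\beta\delta/3)n-O(1)$.
By Lemma~\ref{lem_first} the range $t>4\delta$ contributes negligibly, and (i) follows.

To prove (iii), charge the $j$-th literal $\theta(j/(2\delta n))+\beta$, unless its variable lies in $B$, in which case it is free.
By Lemma~\ref{lem_uniform} and~\eqref{eq_malthus}, the expected value of the consistent children is now at most that of the parent, so long as the parent has size at most $3\delta n$.
Hence the consistent calls of size at most $2\delta(1+\zeta)n$ have expected total value at most $n+1$.
Suppose that such a call assigns $\kappa\delta n$ variables of $B$.
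At least $\kappa\delta n/4-O(1)$ of them have positions $j\leq2\delta(1-\kappa/4)n$, where $\theta\geq L\kappa/4$.
So the total charge is at most
$$(\phi+3\beta\delta-L\kappa^2\delta/16)n+O(1)\leq(\phi-4\beta\delta)n.$$
The expected number of these calls is therefore at most $(n+1)\exp((\phi-4\beta\delta)n)$.
Lemma~\ref{lem_tree} turns this into a bound on the weight, and Lemma~\ref{lem_first} covers the larger closures.
\end{proof}

\section{Proof of Proposition~\ref{prop_moment}}

For $0\leq i\leq\log^2n$ let $M_i$ be the supremum of the fourth moment in question over all $x$ and $\cK$, where now $\PSI$ may avoid $\log^2n+i$ variables and $|m'-\alpha n|\leq n^{3/4}+i\log^2n$.
Clearly $M_i\leq n^4$.
Thus it suffices to show that
\begin{align}\label{eq_induct}
M_i\leq O(1)+M_{i+1}/2.
\end{align}

Condition on the number $d$ of clauses $a_1,\ldots,a_d$ that contain $x$.
The event $d>\log^2n$ contributes $o(1)$.
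The formula $\PSI'=\PSI-\partial x$ is independent of $a_1,\ldots,a_d$ and belongs to the class that defines $M_{i+1}$.
An ordinary random formula avoids $O(\log^2n)$ given variables with probability $\eul^{-O(\log^2n)}$.
Hence $\PSI'$ satisfies the conclusions of Proposition~\ref{prop_rough} with probability $1-\eul^{-\Omega(n)}$.
We confine ourselves to this event.

Let $\cK_0=\cK-x$.
Let $\cK_j$ consist of those $A\in\cK_{j-1}$ under which the $K$ other literals of $a_j$ are not all false.
These families are hereditary and independent of $\PSI'$, and $Z^{\cK-x}(\PSI)=Z^{\cK_d}(\PSI')$.
Removing the isolated variable $x$ from $\tau$ shows that $Z^\cK(\PSI')\leq2Z^{\cK_0}(\PSI')$.
Consequently,
\begin{align}\label{eq_tele}
0\leq F^\cK(\PSI')-F^{\cK-x}(\PSI)\leq L+\sum_{j=1}^dX_j,\qquad\text{where }X_j=F^{\cK_{j-1}}(\PSI')-F^{\cK_j}(\PSI').
\end{align}

For a variable $y$ let $c_j(y)=F^{\cK_{j-1}}(\PSI')-F^{\cK_{j-1}-y}(\PSI')$.
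Then $\ex[c_j(y)^4]\leq M_{i+1}$ for every fixed $y$.
Moreover, $X_j\leq c_j(y)$ for each of the $K$ variables $y\neq x$ of $a_j$.
If $c_j(y)>L$, then $Z^{\cK_{j-1}}(\PSI')$ exceeds the truncation level and $y$ is assigned with probability more than $1/2$ given $\cK_{j-1}$.
By~\eqref{eq_overlap} there are at most $5\kappa\delta n$ such $y$.

Let $X_j'=X_j\one\{X_j>L\}$ and $w=(6\kappa\delta)^{K-1}$.
Bound $X_j'$ by the cost of one variable of $a_j$, and note that it vanishes unless the other $K-1$ variables cost more than $L$ as well.
With $\operatorname{av}_y$ the average over the variables available to $a_j$, we obtain
$$\ex[X_j'^{\,h}\mid\PSI',a_1,\ldots,a_{j-1}]\leq w\operatorname{av}_yc_j(y)^h\qquad(h=1,4).$$
Hence~\eqref{eq_rosenthal} and Minkowski's inequality yield $\ex[(\sum_jX_j')^4\mid d]\leq C((dw)^4+dw)M_{i+1}$.
We have $\ex[d^h]\leq C\lambda^h$ for $h=1,4$, and $\lambda w\leq C\kappa$ by~\eqref{eq_delta}.
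Thus~\eqref{eq_tele} gives $M_i\leq O(1)+C\kappa M_{i+1}$, which implies~\eqref{eq_induct}.\qed

\section{Proof of Proposition~\ref{prop_coins}}

We may assume that $\PHI$ satisfies Proposition~\ref{prop_rough}(i), so that $F(\PHI)=\log Z(\PHI)$.
By Lemma~\ref{lem_tree},
\begin{align}\label{eq_mean}
\log\ex[T\mid\PHI]=F(\PHI)+O(\log n).
\end{align}
The upper bound on $T$ thus follows from Markov's inequality.
For the lower bound we need an estimate that holds for every formula.

\begin{lemma}\label{lem_pz}
Fix a CNF $\Phi$ and let $T_A$ be the number of calls that DPLL makes on input $A$.
Then $T_A\geq\ex[T_A]/2$ with probability $\Omega(n^{-2})$, uniformly in $\Phi$ and $A$.
\end{lemma}
\begin{proof}
Write $\Phi\wedge A$ for the formula with the literals of $A$ added as unit clauses.
For $A'\supseteq A$, Lemma~\ref{lem_tree} and monotonicity give
$$\ex[T_{A'}]\leq1+2\tilde Z(\Phi\wedge A')\leq1+2\tilde Z(\Phi\wedge A)\leq(2n+3)\ex[T_A].$$
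Condition on the event that a specific sequence of decisions occurs.
The search tree then consists of the corresponding path and $O(n)$ subtrees that use fresh randomness.
So its conditional expected size is $O(n^2)\ex[T_A]$.
Summing over the sequences yields $\ex[T_A^2]=O(n^2)\ex[T_A]^2$.
Apply the Paley--Zygmund inequality.
\end{proof}

Let $q=\lceil3\log_2n\rceil$.
Let $A$ be a uniformly random assignment of a uniformly random set $U$ of $q$ variables, independent of $\PHI$.
With probability $1-O(q^2/n)$ no clause contains two variables of $U$.
Since $k\geq3$, no subset of $A$ then triggers any propagation.
Hence we can couple $A$ with the first $q$ decisions along a uniformly random branch so that they agree on this event.

Obtain $\PSI$ by deleting the clauses that meet $U$.
Let $\cK$ require that $U$ and all variables of the deleted clauses stay unassigned.
If a closure with respect to $\PSI$ lies in $\cK$, then its union with $A$ is consistent.
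The union is also closed with respect to $\PHI$, because every deleted clause retains $K\geq2$ unassigned literals.
Therefore $\tilde Z(\PHI\wedge A)\geq Z^\cK(\PSI)$.
Given the deleted clauses, $\PSI$ is a random formula that avoids $U$.
Thus Proposition~\ref{prop_moment} shows that $F(\PSI)-F^\cK(\PSI)$ has $L^4$-norm $O(\log n)$.
Moreover, $F(\PSI)\geq F(\PHI)$, and $F(\PHI)-y$ exceeds the truncation level.
We conclude that
\begin{align}\label{eq_goodcall}
\tilde Z(\PHI\wedge A)\geq\eul^{-y}Z(\PHI)
\end{align}
with probability $1-O(y^{-4}\log^4n+n^{-1}\log^2n)$.

By Markov's inequality, with a probability of the same form at least half of the $2^q\geq n^3$ branches lead to calls at depth $q$ that satisfy~\eqref{eq_goodcall}.
Given the formula and the top of the search tree, the subtrees of these calls are independent.
By Lemma~\ref{lem_pz}, with probability $1-\eul^{-\Omega(n)}$ one of them attains half its expected size.
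Then Lemma~\ref{lem_tree} gives $T\geq\eul^{-y}Z(\PHI)/(2n+2)$.\qed

\section{Proof of Proposition~\ref{prop_fix}}

We collect the numerators from~\eqref{eq_rec} in the normalised vector $N=(N_d/\delta,N_f/\delta,N_e)$.
Then $|N/z|\leq C/\delta$, where we put $N/z=0$ if $z=0$.
If $(t,\pi)$ has profile $v$, then
\begin{align*}
\lambda\ex[I]=a(v):=2L\delta v_2^K/K,\qquad\lambda\ex[J]=b(v):=a(v)+2Lv_3v_2^{K-1}.
\end{align*}
Since the two sides are independent, \eqref{eq_poisson} yields
\begin{align}\label{eq_EN}
\ex[N]=\Big(2v_1\eul^{-b(v)},\ \delta^{-1}\big(1-(1-\delta v_1)\eul^{-a(v)}\big)\eul^{-b(v)},\ (1-\delta v_1)\eul^{-a(v)}\big(\eul^{-a(v)}-\eul^{-b(v)}\big)\Big).
\end{align}
As $\delta\to0$ this function of $v$ converges, together with its derivatives and uniformly near $v^\circ$, to
\begin{align*}
H(v)=\big(2v_1\eul^{-b},\ (v_1+2Lv_2^K/K)\eul^{-b},\ 1-\eul^{-b}\big),\qquad\text{where }b=2Lv_3v_2^{K-1}.
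\end{align*}
Let $H'$ be the Jacobian of $H$ at $v^\circ$.

\begin{claim}\label{claim_inv}
We have $H(v^\circ)=v^\circ$, and $\mathrm{id}-H'$ is invertible.
\end{claim}
\begin{proof}
At $v^\circ$ we have $\eul^{-b}=1/2$, which gives the first assertion.
Suppose that $w=H'w$, and let $\dot b=2Lw_3+L(K-1)w_2$.
The first coordinate reads $w_1=w_1-v_1^\circ\dot b$, whence $\dot b=0$.
The third one gives $w_3=\dot b/2=0$, and so $w_2=0$.
The second one reads $w_2=w_1/2+Lw_2-\dot b$, whence $w_1=0$.
\end{proof}

\subsection{Existence}
For a message write $r=f/(1-f)$, and for a clause write $Q=I/(1-I)$.
Then
\begin{align}\label{eq_Q}
Q\leq\prod_{i\in U}r_i\qquad\text{for every non-empty }U\subseteq\{1,\ldots,K\}.
\end{align}
Let $\cP$ be the set of distributions on messages with $\delta/2\leq\ex[f]\leq2\delta$ and $\ex[r^6]^{1/6}\leq\delta^{0.9}$.
This set is convex and weakly compact.
For $\pi\in\cP$ we have $\ex[r]\leq\ex[f]+\ex[r^2]\leq3\delta$.
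Hence~\eqref{eq_delta} and~\eqref{eq_Q} give $\lambda\ex[Q/\delta]\leq C$ and $\lambda\ex[(Q/\delta)^6]\leq C\delta^{4.4K-5}\leq C$.
With the product ranging over both sides, \eqref{eq_poisson} therefore shows that
\begin{align}\label{eq_G}
G=\prod_a(1+Q_a/\delta)\qquad\text{satisfies}\qquad\ex[G^6]\leq C.
\end{align}
Observe that $1/(V_+V_-)=\prod_a(1+Q_a)\leq\min\{G,1+\delta G\}$.
Because $W_\pm\leq V_\pm$, we have $(1-t)V_+V_-\leq z\leq1+t$ and $N_f/(z-N_f)\leq((1-t)V_+)^{-1}-1$.
For $t\leq4\delta$ it follows that
\begin{align}\label{eq_Gbounds}
|1-z|\leq C\delta G,\qquad\frac{N_f}{z-N_f}\leq C\delta G,\qquad|N/z|\leq CG.
\end{align}

\begin{lemma}\label{lem_exist}
A regular fixed point exists.
\end{lemma}
\begin{proof}
Given $v$ with $|v-v^\circ|\leq\kappa$ and $\pi\in\cP$, we run a modified recursion.
We use $t=\delta v_1$, we replace the intensity $\lambda$ by $\lambda'=a(v)/\ex_\pi[I]\leq C\lambda$, and we replace $W_\pm$ by
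$$\min\Big\{V_\pm,\ \exp(\lambda'\ex_\pi[J]-b(v))\prod_a(1-J_a)\Big\}.$$
Let $\hat\pi$ be the law of the resulting message and let $\hat v=\ex[N/z]$.
Both depend continuously on $(v,\pi)$, and \eqref{eq_G}--\eqref{eq_Gbounds} remain valid.

We have $\lambda'\ex[I^2]\leq C\delta^{2.6}$ and $\lambda'\ex[J^2]\leq C\delta^{0.8}$.
Hence, as $\alpha\to\infty$, both $(1-V_\pm-a(v))/\delta$ and $W_\pm-\eul^{-b(v)}$ tend to zero in probability, uniformly in $(v,\pi)$.
Since~\eqref{eq_Gbounds} provides uniform integrability, $\hat v-H(v)\to0$ uniformly.
Together with~\eqref{eq_Gbounds} this shows that $\hat\pi\in\cP$.
It also shows that
$$v'=v-(\mathrm{id}-H')^{-1}(v-\hat v)$$
satisfies $|v'-v^\circ|\leq C\kappa^2\leq\kappa$ for large $\alpha$.
By Schauder's theorem the map $(v,\pi)\mapsto(v',\hat\pi)$ has a fixed point.
There $\pi=\hat\pi$ and $v=\hat v$, so $v$ is the profile of $(\delta v_1,\pi)$.
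Consequently $\lambda'=\lambda$ and $\lambda'\ex_\pi[J]=b(v)$, which means that the modifications have no effect.
Finally, $v_1=\hat v_1$ is the equation $\ex[N_d/z]=t$.
\end{proof}

\subsection{Comparison with a fixed point}\label{sec_compare}
Let $(t^*,\pi^*)$ be a regular fixed point with profile $v^*$.
Call a pair $(t,\pi)$ with profile $v$ {\em moderate} if $|v-v^\circ|\leq2\kappa$ and $\ex_\pi[f^2]\leq\kappa\delta$.
Given a coupling of $(f,e)\sim\pi$ and $(f^*,e^*)\sim\pi^*$, let
\begin{align}\label{eq_Delta}
\Delta=\delta^{-2}(t-t^*)^2+\delta^{-2}\ex[(f-f^*)^2]+\ex[(e-e^*)^2]\ \geq|v-v^*|^2.
\end{align}
Run both recursions on the same clauses, with independent copies of the coupling as inputs.
Stars mark the quantities that belong to the fixed point.
From here on $r$, $Q$ and $G$ always refer to the fixed point.
Define
\begin{align*}
S=V_+^*V_-^*,\qquad D=\frac{|t-t^*|+\sum_\pm|V_\pm-V_\pm^*|}{\delta S}+\frac GS\sum_\pm|W_\pm-W_\pm^*|,\qquad Y=\frac z{z^*}\Big(\frac Nz-\frac{N^*}{z^*}\Big).
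\end{align*}

\begin{lemma}\label{lem_compare}
For every $t\leq4\delta$ and all inputs we have
\begin{align}\label{eq_point}
|t-t^*|\leq\delta D,\qquad|z-z^*|\leq C\delta DS,\qquad|Y|\leq CD,\qquad|N/z-N^*/z^*|\leq CD.
\end{align}
If $(t,\pi)$ is moderate, then
\begin{align}
\ex[D^2]&\leq C|v-v^*|^2+\eps\Delta,\label{eq_L2}\\
|\ex[Y]-H'(v-v^*)|&\leq\eps\sqrt\Delta.\label{eq_lin}
\end{align}
\end{lemma}
\begin{proof}
In $z^*$, $N_d^*$ and $N_f^*$ the coefficients of $W_\pm^*$ are at most $C\delta G$.
Hence $|z-z^*|\leq C\delta DS$ and $|N-N^*|\leq CDS$.
Moreover, $z^*\geq S/2$ and
\begin{align}\label{eq_Y}
Y=\frac{N-N^*}{z^*}-\frac{N^*}{z^*}\cdot\frac{z-z^*}{z^*},
\end{align}
so that $|Y|\leq CD$.
If $\delta D$ is below a small constant, then $z\geq z^*/2$ and the last bound of~\eqref{eq_point} follows.
Otherwise it follows from $|N/z|\leq C/\delta$.

We turn to~\eqref{eq_L2}.
The term with $t-t^*$ contributes at most $C|v-v^*|^2$ by~\eqref{eq_G}.
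Let $\bar f=\max\{f,f^*\}$.
Then $\ex[(1+r)^2\bar f^2]\leq2\ex[\bar f^2]+2\ex[r^2]\leq C\kappa\delta$.
Telescoping gives
\begin{align*}
|I-I^*|&\leq\sum_i|f_i-f_i^*|\prod_{h\neq i}\bar f_h,\\
|J-J^*|&\leq\sum_i|e_i-e_i^*|\prod_{h\neq i}f_h^*+2\sum_{i\neq j}|f_i-f_i^*|\prod_{h\neq i,j}\bar f_h.
\end{align*}
In each term we use~\eqref{eq_Q} in the form $Q\leq r_j$ with an index $j\neq i$; in the last sum we take the index $j$ displayed there.
By independence of the inputs,
\begin{align*}
\lambda\ex[(1+Q)^2(I-I^*)^2]&\leq C\lambda\delta^2\Delta(\kappa\delta)^{K-1}\leq C\kappa\delta^2\Delta,\\
\lambda\ex[(1+Q/\delta)^4(J-J^*)^2]&\leq C\lambda\Delta\delta^{1.8(K-1)-0.4}+C\lambda\delta^2\Delta\,\delta^{-0.4}\delta^{K-2}\leq C\delta^{0.4}\Delta.
\end{align*}
Furthermore, $|a(v)-a(v^*)|\leq C\delta|v-v^*|$ and $|b(v)-b(v^*)|\leq C|v-v^*|$.
Now apply Lemma~\ref{lem_product} to $V_\pm$ with $1+\gamma=(1+Q)^2$, which accounts for the factor $S^{-2}$.
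Apply it to $W_\pm$ with $1+\gamma=(1+Q/\delta)^4$, which accounts for $G^2/S^2\leq G^4$.
In either case the opposite side contributes an independent factor of bounded mean.
This proves~\eqref{eq_L2}.

Finally, \eqref{eq_Gbounds} and~\eqref{eq_Y} give $|Y-(N-N^*)|\leq C\delta GD$.
By~\eqref{eq_G} and~\eqref{eq_L2} the mean of this bound is at most $C\delta\sqrt\Delta$.
By~\eqref{eq_EN} and the mean value theorem, $|\ex[N-N^*]-H'(v-v^*)|\leq\eps|v-v^*|$.
Thus we obtain~\eqref{eq_lin}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_fix}]
Lemma~\ref{lem_exist} gives existence.
By Kolmogorov's extension theorem we can equip $\TT$ with messages that obey~\eqref{eq_rec} such that for each $p$, given the first $p$ generations, the messages in generation $p$ are independent with law $\pi^*$.
Resample the messages in generation $p$ and recompute those above.
At every level we obtain a coupling of $\pi^*$ with itself.
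A regular fixed point is moderate, and here $v=v^*$.
Hence \eqref{eq_point} and~\eqref{eq_L2} show that $\Delta$ shrinks by a factor $\eps<1$ from one level to the next.
Thus the expected conditional variance of the root message given $p$ generations tends to zero, and the root message is a function of $\TT$.
\end{proof}

\section{Proof of Proposition~\ref{prop_local}}

Fix any regular fixed point $(t^*,\pi^*)$.
In this section $o(1)$ refers to taking $n\to\infty$ and then $p\to\infty$, the second limit being uniform over diffuse sequences.
For random quantities convergence is in probability.

\subsection{States}
Consider a configuration with closure $A$ and an integer $R\geq1$.
An unassigned literal $l$ is {\em $R$-safe} if it is not failed and all variables of its yield have distance less than $R$ from $l$.
All other unassigned literals are {\em $R$-explosive}.
This distinction depends only on the depth-$R$ neighbourhood of $l$ and on the restriction of $A$ to it.
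An $R$-explosive literal that is not failed is {\em $R$-ambiguous}.
The {\em status} of a literal $l$ is
$$X(l)=\big(\delta^{-1}\one\{l\in\tau\text{ or }\neg l\in\tau\},\ \delta^{-1}\one\{l\text{ is false}\},\ \one\{l\text{ is $R$-explosive}\}\big).$$
Let $\bar X$ be the average of $X(l)$ over all literals.

Now take a random formula with a diffuse number of clauses.
Independently choose $R\in\{1,\ldots,p^2\}$, $q\in\{0,\ldots,p\}$ and $q$ {\em pinned} literals, all uniformly.
The {\em state} $u$ of a configuration is the list of the statuses of the pinned literals.
Let $t(u)$ be the conditional Gibbs mean of $t$ given $u$.
Let $\mu(u,l)$ consist of the conditional probabilities that $l$ is false and that $l$ is $R$-explosive.
Let $\pi(u)$ be the law of $\mu(u,l)$ for a uniformly random $l$, and let $v(u)$ be the profile of $(t(u),\pi(u))$.
We record three facts.
\begin{description}
\item[S1] The pair $(t(u),\pi(u))$ is moderate with probability $1-o(1)$.
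Indeed, with this probability $R\geq R_0$ and the state has Gibbs mass at least $1/n$, so that Proposition~\ref{prop_rough} and~\eqref{eq_overlap} apply.
\item[S2] Given $u$, the statuses of a bounded number of random literals are independent up to $o(1)$, by Fact~\ref{fact_pin}.
Since $t=|\tau|/n+o(1)$, it follows that $\bar X=v(u)+o(1)$ and $t=t(u)+o(1)$.
\item[S3] Replacing $R$ by $R+1$ changes the state with probability at most $1/p$, and it changes $\bar X$ by $o(1)$.
This is because the status of a literal changes for at most one value of $R$.
The law of $R+1$ is within total variation distance $p^{-2}$ of that of $R$.
\end{description}
Write $\gib\cdot$ for the Gibbs average and $\|(f,e)\|^2=f^2/\delta^2+e^2$.
With $l$ a uniformly random literal, define
\begin{align*}
\Delta=\ex\big\langle\delta^{-2}(t(u)-t^*)^2+\|\mu(u,l)-\mu^{(p)}(l)\|^2\big\rangle,\qquad h=\ex\gib{\one\{l\text{ is $R$-ambiguous}\}}.
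\end{align*}

Since $m_n$ is diffuse, $\PHI''$ is within total variation distance $o(1)$ of a random formula with $n+1$ variables and $m_n$ clauses.
In particular, the positive literal $l$ of the new variable $x$ can play the part of a uniformly random literal.
Let $\Delta',h'$ and $\Delta'',h''$ be the above quantities for $\PHI'$ and $\PHI''$.

\begin{lemma}\label{lem_step}
We have $\Delta''\leq\eps\Delta'+C\delta^{-2}h'+o(1)$ and $h''\leq0.9h'+\eps\delta^2\Delta'+o(1)$.
\end{lemma}

\subsection{Adding a variable}
From here on $\gib\cdot$ refers to $\PHI'$.
We use the same pinned literals in both formulas.
By {\bf S3} we may use the radius $R$ in $\PHI'$ and the radius $R+1$ in $\PHI''$.
The new clauses that contain $\neg l$ form side $+$, and those that contain $l$ form side $-$.
Their other literals are the {\em inputs}.
Up to $o(1)$ in total variation, the inputs are independent uniformly random literals of $\PHI'$.

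Given $\PHI'$, Fact~\ref{fact_local} lets us couple each input independently with a copy of $\TT$ that matches its depth-$p$ neighbourhood with probability $1-o(1)$.
The messages $\mu(\TT)$ of these trees serve as the starred inputs of Section~\ref{sec_compare}.
For each state $u$ the messages $\mu(u,\cdot)$ and the number $t(u)$ serve as the unstarred ones.
Thus $S,z^*,N^*$ do not depend on $u$, whereas $z,N,D,Y$ do.
The last two coordinates of $N^*/z^*$ give $\mu^{(p)}(l)$ up to $o(1)$ and the normalisation.
The mean of~\eqref{eq_Delta} is $\Delta'+o(1)$.
With $M=\ex\gib{|v(u)-v^*|^2}\leq\Delta'+o(1)$, we obtain from {\bf S1} and~\eqref{eq_L2} that
\begin{align}\label{eq_D2}
\ex\gib{D^2}\leq CM+\eps\Delta'+o(1).
\end{align}
Here the states that are not moderate contribute $o(1)$, because $D\leq CG^2/\delta$.

Let $\fG$ be the event that $\delta\gib D\leq c_0$, where $c_0=c_0(k)>0$ is small.
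By~\eqref{eq_point} and $z^*\geq(1-t^*)S$,
\begin{align}\label{eq_good}
\gib z\geq0.98S\quad\text{and}\quad|z^*/\gib z-1|\leq C\delta\gib D\quad\text{on }\fG,\qquad\text{while}\quad1-\pr[\fG]\leq C\delta^2\ex\gib{D^2}.
\end{align}
We will only ever divide by $\gib z$ on $\fG$.
Since $S>0$ and its law does not depend on $n$ or $p$, errors of order $o(1)$ remain of order $o(1)$.

Every configuration of $\PHI''$ extends a configuration $(t,\tau)$ of $\PHI'$ in one of three ways.
We may add $l$ or $\neg l$ to $\tau$, each with relative weight $t$, or add neither, with relative weight $1-t$.
Call a new clause {\em fatal} if $K-1$ of its inputs are false and the remaining one is failed in $\PHI'$.
Call it {\em ambiguous} if the remaining input is $R$-ambiguous instead.
Let $\hat V_\pm,\hat W_\pm\in\{0,1\}$ and $\hat z,\hat N$ result from~\eqref{eq_rec} when each input carries the message $(\one\{\text{false}\},\one\{R\text{-explosive}\})$.
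An extension is {\em clean} if $x$ stays unassigned, or $l$ becomes true and $\hat W_+=1$, or $l$ becomes false and $\hat W_-=1$.

\begin{claim}\label{claim_clean}
Suppose that the depth-$(2R+4)$ neighbourhood of $x$ is a tree that contains no pinned literal, as is the case with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] The clean extensions have consistent closures, which differ from $\cl(\tau)$ only within distance $R$ of $x$.
Their total weight is $\hat z$, and the weighted sum of their statuses $X(l)$ is $\hat N$.
\item[(ii)] If an extension is consistent but not clean, then some new clause is ambiguous.
\item[(iii)] If $l$ is $(R+1)$-ambiguous, then side $+$ contains an ambiguous clause and no fatal one.
\end{enumerate}
\end{claim}
\begin{proof}
The variable $x$ stays unassigned if and only if we add neither literal and $\hat V_+\hat V_-=1$.
In this case the closure does not change.
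The literal $l$ becomes true if we add it or if $\hat V_-=0$.
This has weight $1-(1-t)\hat V_-$, not counting the inconsistent choice of adding $\neg l$ when $\hat V_-=0$.

Once $l$ is true, only side $+$ matters.
If $\hat W_+=1$, then every clause on that side is satisfied, or has two unassigned inputs, or forces an $R$-safe input.
The yields of these inputs lie in different branches of the tree around $x$ and contain no other input.
So adding them to $\cl(\tau)\cup\{l\}$ gives a closed and consistent set.
If $\hat W_+=0$, then some clause is violated or forces an $R$-explosive input.
This causes a conflict, unless the input is ambiguous, in which case the propagation reaches distance $R+1$ from $x$.
The case that $l$ becomes false is symmetric.

In particular, an unassigned $l$ is $(R+1)$-explosive if and only if $\hat W_+=0$, and it is failed if side $+$ contains a fatal clause.
Adding up the weights gives~\eqref{eq_rec}.
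\end{proof}

\begin{claim}\label{claim_amb}
Fix a typical configuration of $\PHI'$ under which a fraction $h_\tau$ of the literals are $R$-ambiguous.
Averaging over the new clauses, we have
\begin{align*}
\ex[S^{-1}\cdot\#\{\text{ambiguous clauses}\}]&\leq Ch_\tau,\\
\ex[S^{-1}\one\{\text{side $+$ contains an ambiguous clause and no fatal one}\}]&\leq(L+\eps)h_\tau.
\end{align*}
\end{claim}
\begin{proof}
Recall that $S^{-1}=\prod_a(1+Q_a)$ and $\lambda\ex[Q]\leq C\delta$.
An input is false with probability between $(1-\kappa)\delta$ and $(1+\kappa)\delta$.
By Cauchy--Schwarz, $\ex[r\one\{\text{false}\}]\leq C\delta^{1.4}$.
Apply~\eqref{eq_Q} with $U$ the set of the $K-1$ false inputs.
Then~\eqref{eq_delta} yields
$$\lambda\ex[(1+Q)\one\{\text{ambiguous}\}]\leq K\lambda h_\tau\big(((1+\kappa)\delta)^{K-1}+(C\delta^{1.4})^{K-1}\big)\leq(2L+\eps)h_\tau.$$
Similarly, $\lambda\pr[\text{fatal}]\geq K\lambda((1-\kappa)\delta)^{K-1}(1/2-\kappa)\geq L-\eps$.
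The first assertion now follows from~\eqref{eq_poisson}.
The same identities bound the second expectation by $(2L+\eps)h_\tau\exp(-L+\eps+C\delta)$.
\end{proof}

The quantities $\hat z$ and $\hat N$ are affine in $t$ and in the message of each input.
By {\bf S2}, their conditional means given $u$ are therefore $z+o(1)$ and $N+o(1)$.
By Claim~\ref{claim_clean}(i) and {\bf S3}, a clean extension preserves the state with probability $1-o(1)$ and changes $\bar X$ by $o(1)$.
Hence on $\fG$ the Gibbs measure of $\PHI''$, conditioned on the extension being clean, agrees up to $o(1)$ with the following {\em ideal law}:
\begin{quote}
the state $u$ has density $z/\gib z$ with respect to $\gib\cdot$; given $u$ we have $t=t(u)$ and $\bar X=v(u)$, and $X(l)$ has mean $N/z$.
\end{quote}
The extensions of one configuration have total weight at most $2$.
So Claim~\ref{claim_clean}(ii), Claim~\ref{claim_amb} and~\eqref{eq_good} show that $\fG$ fails or the extension is not clean with probability at most
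\begin{align}\label{eq_err}
Ch'+C\delta^2\ex\gib{D^2}+o(1).
\end{align}

\subsection{The profile}
The map $H$ need not be a contraction.
Instead we exploit that adding a variable leaves the profile unchanged.

\begin{claim}\label{claim_M}
We have $M\leq\eps\Delta'+Ch'/\delta+o(1)$.
\end{claim}
\begin{proof}
By Claim~\ref{claim_inv} there is a Lipschitz function $g:\mathbb R^3\to\mathbb R^3$ with $|g(v)|\leq C\min\{1,|v-v^*|\}$ such that
\begin{align}\label{eq_g}
g(v)\cdot(\mathrm{id}-H')(v-v^*)=|v-v^*|^2\qquad\text{whenever }|v-v^*|\leq1.
\end{align}
In $\PHI''$ the literal $l$ is uniformly random, so $g(\bar X)\cdot(X(l)-\bar X)$ has mean $o(1)$.
Up to $o(1)$, the vector $N^*/z^*$ is a function of the depth-$p$ neighbourhood of $l$.
By Fact~\ref{fact_local} and the fixed point equations, the average of this function over all literals is $v^*+o(1)$.
Hence $g(\bar X)\cdot(N^*/z^*-v^*)$ has mean $o(1)$ as well.

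We subtract the two identities and pass to the ideal law.
The integrand is bounded by $C/\delta$, and $\ex\gib{D^2}\leq C\Delta'+o(1)$.
Writing $w=v(u)-v^*$ and $g=g(v(u))$, we obtain from~\eqref{eq_err} that
\begin{align*}
\Big|\ex\Big[\one_\fG\,\frac{z^*}{\gib z}\Big\langle g\cdot\Big(Y-\frac z{z^*}w\Big)\Big\rangle\Big]\Big|\leq Ch'/\delta+C\delta\Delta'+o(1).
\end{align*}
By~\eqref{eq_good} and the definition of $\fG$, the factor $\one_\fG z^*/\gib z$ differs from $1$ by at most $C\delta\gib D$.
By~\eqref{eq_point} we have $|z/z^*-1|\leq C\delta D$ and $|Y|\leq CD$.
Hence, by Cauchy--Schwarz, replacing both factors by $1$ causes an error of at most $C\delta\Delta'+o(1)$.
Thus
$$|\ex\gib{g\cdot(Y-w)}|\leq Ch'/\delta+C\delta\Delta'+o(1).$$
Neither $g$ nor $w$ depends on the new clauses.
Averaging over these, \eqref{eq_lin} and~\eqref{eq_g} show that the left hand side is at least $M-\eps\Delta'-o(1)$.
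\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_step}]
Claim~\ref{claim_M} and~\eqref{eq_D2} give
\begin{align}\label{eq_D3}
\ex\gib{D^2}\leq\eps\Delta'+Ch'/\delta+o(1).
\end{align}
By~\eqref{eq_point},
$$\frac z{z^*}\Big(\delta^{-2}(t(u)-t^*)^2+\Big|\frac Nz-\frac{N^*}{z^*}\Big|^2\Big)\leq CD^2.$$
Here we used $|t(u)-t^*|\leq4\delta$ for the first term and the definition of $Y$ for the second one.
Hence on $\fG$ the ideal law contributes at most $C\ex\gib{D^2}+o(1)$ to $\Delta''$.

The mean square distance of a conditional expectation of a $[0,1]$-valued variable from a constant in $[0,1]$ is Lipschitz with respect to total variation.
This is because $(a,b)\mapsto a^2/b$ is Lipschitz on $\{0\leq a\leq b\}$.
So passing from the ideal law to the true one costs at most $C\delta^{-2}$ times~\eqref{eq_err}.
We obtain $\Delta''\leq C\ex\gib{D^2}+C\delta^{-2}h'+o(1)$, and~\eqref{eq_D3} yields the first inequality.

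On $\fG$ we have $Z(\PHI'')/Z(\PHI')\geq\gib z-o(1)\geq0.98S-o(1)$.
Therefore Claim~\ref{claim_clean}(iii), Claim~\ref{claim_amb} and~\eqref{eq_good} give
$$h''\leq\frac{L+\eps}{0.97}\,h'+C\delta^2\ex\gib{D^2}+o(1).$$
Since $L<0.7$, the second inequality follows from~\eqref{eq_D3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_local}]
Let $\bar\Delta=\limsup_p\sup\limsup_n\Delta$, where the supremum ranges over all diffuse sequences.
Define $\bar h$ likewise.
Both are finite.
Up to a shift of the index $n$, every diffuse sequence occurs in the role of $\PHI''$.
Thus Lemma~\ref{lem_step} yields $\bar h\leq10\eps\delta^2\bar\Delta$ and $\bar\Delta\leq\eps\bar\Delta+C\delta^{-2}\bar h$.
It follows that $\bar\Delta=\bar h=0$.

In particular, $t^*$ is the limit of $t(u)$ and $\pi^*$ is the limiting law of $\mu(u,l)$.
These limits do not involve the choice of the fixed point, which is therefore unique.

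Adding $\va$ to $\PHI'$ destroys a configuration if and only if all literals of $\va$ are false, or all but one are false and the last one is failed.
As $\bar h=0$, we may replace `failed' by `$R$-explosive'.
By {\bf S2} the conditional probability of the resulting event given $u$ is $J(\mu(u,l_1),\ldots,\mu(u,l_k))+o(1)$.
As $\bar\Delta=0$, we may replace $\mu(u,l_i)$ by $\mu^{(p)}(l_i)$.
This proves the formula for an extra clause.

Finally, $\bar h=0$ and Claim~\ref{claim_clean} give $Z(\PHI'')/Z(\PHI')=\gib z+o(1)$.
By~\eqref{eq_point} and~\eqref{eq_D3} this equals $z^*+o(1)$.
\end{proof}

\section{Proof of Proposition~\ref{prop_mart}}\label{sec_mart}

Let $\va_1,\va_2,\ldots$ be independent random clauses, let $\PHI_i$ consist of the first $i$ of them, and let $\fF_i$ be the $\sigma$-algebra that they generate.
Thus $\PHI=\PHI_m$.

\subsection{Local approximation}
Apply Proposition~\ref{prop_local} with a number of clauses that is uniform on $\{m,\ldots,m+\lfloor n^{1/4}\rfloor\}$.
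By Proposition~\ref{prop_rough}(i), w.h.p.\ the change in $F$ upon adding a clause is the logarithm of the ratio of the partition functions.
By~\eqref{eq_clause} this change is bounded in $L^4$.
Hence $\ex[\Lambda^4]<\infty$ by Fatou's lemma, and in particular $\eta<\infty$.

Let $\zeta>0$.
Replace $\mu$ by $\mu^{(p)}$ in the definition of $\Lambda$ and truncate the result from below.
If the truncation level is low enough and $p$ is large enough, then uniform integrability shows that we obtain a bounded function $\Lambda_p$ of $k$ depth-$p$ neighbourhoods with the following properties.
We have $\ex[(\Lambda-\Lambda_p)^2]\leq\zeta^2$.
Moreover, for all large $n$ there is a deterministic $m'\in(m,m+n^{1/4}+1]$ such that
\begin{align}\label{eq_approx}
\ex\big[\big(F(\PHI_{m'})-F(\PHI_{m'}-\va_i)-\Lambda_p(\va_i;\PHI_{m'}-\va_i)\big)^2\big]\leq\zeta^2.
\end{align}
Here $\Lambda_p(a;\Phi)$ is evaluated on the neighbourhoods in $\Phi$ of the literals of $a$.
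Averaging over the number of clauses gives~\eqref{eq_approx} for $i=m'$, and exchangeability extends it to all $i\leq m'$.
By~\eqref{eq_clause}, the difference $F(\PHI_m)-F(\PHI_{m'})$ has $L^2$-norm $O(n^{1/4})$.

\subsection{The martingale}
Let $g_s(\TT[s])=\ex[\Lambda_p\mid\TT[s]]$.
This is a bounded function of the first $p$ generations, and it is continuous in $s$.
We put $g_s=0$ on neighbourhoods that are not trees.

Let $i\leq m$ and $s=i/m$.
By Fact~\ref{fact_local}, the neighbourhoods in $\PHI_{i-1}$ have the empirical distribution of a tree of $\TT[s]$, up to $o(1)$.
Given $\fF_i$, explore the neighbourhood of $\va_i$ in $\PHI_{m'}$.
The unexposed clauses attach to each variable that we meet asymptotically $\Po((1-s)\lambda)$ clauses of either sign.
Their other literals are uniformly random, so their neighbourhoods in $\PHI_{i-1}$ are asymptotically independent trees with the above law.
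This is the conditional law of the full forest given $\TT[s]$.
Hence, uniformly in $i\leq m$,
\begin{align}\label{eq_cond}
\ex[\Lambda_p(\va_i;\PHI_{m'}-\va_i)\mid\fF_i]=g_{i/m}(\va_i;\PHI_{i-1})+o(1)\qquad\text{in }L^2.
\end{align}

Define bounded martingale differences
$$\xi_i=g_{i/m}(\va_i;\PHI_{i-1})-\ex[g_{i/m}(\va_i;\PHI_{i-1})\mid\fF_{i-1}]\qquad(1\leq i\leq m).$$
The $i$-th difference of the Doob martingale of $F(\PHI_{m'})$ is the image of $F(\PHI_{m'})-F(\PHI_{m'}-\va_i)$ under the orthogonal projection $\ex[\,\cdot\mid\fF_i]-\ex[\,\cdot\mid\fF_{i-1}]$.
By~\eqref{eq_approx} and~\eqref{eq_cond} it is within $\zeta+o(1)$ of $\xi_i$ in $L^2$.
The differences with $m<i\leq m'$ have total second moment $O(n^{1/4})$.
Since martingale differences are orthogonal,
\begin{align}\label{eq_martapprox}
\ex\Big[\Big(F(\PHI)-\ex F(\PHI)-\sum_{i=1}^m\xi_i\Big)^2\Big]\leq(\zeta^2+o(1))m.
\end{align}

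Fact~\ref{fact_local} also shows that $\ex[\xi_i^2\mid\fF_{i-1}]=\Var(g_{i/m}(\TT[i/m]))+o(1)$ in $L^1$, uniformly in $i$.
Therefore
$$\frac1m\sum_{i=1}^m\ex[\xi_i^2\mid\fF_{i-1}]\to\eta_p^2:=\int_0^1\Var(g_s(\TT[s]))\,\dd s\qquad\text{in probability}.$$
A martingale array with uniformly vanishing differences, whose conditional variances sum to a constant in the limit, is asymptotically Gaussian with that variance~\cite[Corollary~3.1]{HH}.
Thus $m^{-1/2}\sum_i\xi_i$ tends to a centred Gaussian with variance $\eta_p^2$.
We have $|\eta_p-\eta|\leq\zeta$, and $\zeta$ was arbitrary.
Hence~\eqref{eq_martapprox} implies the central limit theorem for $F(\PHI)$.

To construct $P$, approximate $g_s$ in $L^2$ by a rational-valued function that is piecewise constant in $s$, with rational breakpoints, and that vanishes outside a finite set of forests.
This function is described by a finite table.
The corresponding sum $\sum_i\xi_i$ can be computed in polynomial time, because the conditional expectations are averages over $O(n^k)$ clauses.
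By orthogonality and Fact~\ref{fact_local}, the approximation adds an arbitrarily small multiple of $m$ to the right hand side of~\eqref{eq_martapprox}.

\subsection{The variance is positive}
A tree that consists of its root only has message $(f_0,0)$ with $f_0=t^*/(1+t^*)$.
If the root has a single clause, on side $+$, whose children have no offspring, then~\eqref{eq_rec} gives the message $(f_1,0)$ with
$$f_1=\frac{t^*+(1-t^*)f_0^K}{1+t^*-t^*f_0^K}>f_0.$$
Both trees occur with positive probability, and so $\Var(\Lambda)>0$.
As $s\to1$, the forest $\TT[s]$ agrees with the full forest to any fixed depth with probability tending to one.
Since local functions approximate $\Lambda$ in $L^2$, we obtain $\ex[\Lambda\mid\TT[s]]\to\Lambda$ in $L^2$.
Thus the integrand in~\eqref{eq_eta} is bounded away from zero near $s=1$.\qed

\section{Proof of Theorems~\ref{thm_clt} and~\ref{thm_more}}\label{sec_final}

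\begin{proof}[Proof of Theorem~\ref{thm_clt}]
Propositions~\ref{prop_fix} and~\ref{prop_local} show that there is exactly one regular fixed point.
Proposition~\ref{prop_coins} with $y=n^{1/4}$ gives $|\log T-F(\PHI)|\leq2n^{1/4}$ with probability $1-O(n^{-1}\log^4n)$.
Since both $\log T$ and $F(\PHI)$ lie in $[0,n]$, we conclude that
\begin{align}\label{eq_L1}
\ex|\log T-F(\PHI)|=O(n^{1/4}).
\end{align}
The theorem now follows from Proposition~\ref{prop_mart}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_more}]
Part (i) follows from~\eqref{eq_mean} and Proposition~\ref{prop_coins} with $y=\frac12\log^2n$.
Part (ii) follows from~\eqref{eq_L1}, Proposition~\ref{prop_mart} and Chebyshev's inequality.

For (iii) let $E_n(w)$ be the expectation of $F$ for $n$ variables and $\Po(w)$ clauses.
If $w=\alpha n+O(1)$, this number of clauses is diffuse once we discard an event of probability $o(n^{-4})$.
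Deleting one of $n+1$ variables from a formula with $\Po(\alpha(n+1))$ clauses leaves $\Po(\alpha(n-K))$ clauses.
Proposition~\ref{prop_moment} shows that the resulting change in $F$ is uniformly integrable, because dropping an isolated variable changes $F$ by $O(1)$.
Hence Proposition~\ref{prop_local} gives
$$E_{n+1}(\alpha(n+1))-E_n(\alpha(n-K))\to\ex[\log z].$$
Adding $\Po(K\alpha)$ clauses one at a time and using~\eqref{eq_clause}, we similarly obtain
$$E_n(\alpha n)-E_n(\alpha(n-K))\to K\alpha\,\ex[\Lambda].$$
Subtracting and summing over $n$ yields $E_n(\alpha n)/n\to\ex[\log z]-K\alpha\,\ex[\Lambda]$.
Finally, $\ex F(\PHI)=E_n(\alpha n)+O(\sqrt n)$ by~\eqref{eq_clause}, and~\eqref{eq_L1} completes the proof.
\end{proof}

\end{document}
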